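# Online Embeddings of Adaptive Data Need Almost All the Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Johnson–Lindenstrauss (JL) lemma embeds $n$ points into $O(\varepsilon^{-2}\log n)$ dimensions with distortion $1+\varepsilon$. The embedding can be computed online if the stream is fixed beforehand, and deterministically if all points are available at once. Can it be both online and deterministic? Equivalently, can it handle a stream that reacts to the embeddings already released? Known attacks defeat fixed linear maps, but an online algorithm need not be linear, or even follow a fixed map.

We show that at high accuracy essentially no dimension reduction is possible. For $\varepsilon=\exp(-C(\log\log n)^2)$, where a random projection needs only $\exp(O((\log\log n)^2))$ dimensions, every online algorithm needs $(1-o(1))n$. The Gram–Schmidt process is therefore asymptotically optimal, including its leading constant. Moreover, for every $\gamma>0$, an inverse-polylogarithmic $\varepsilon$ already forces $n^{1-\gamma}$ dimensions.

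The bounds hold for distances and for inner products. They apply to algorithms with unlimited memory, computation and secret randomness.

## 1 Introduction

Learning systems often compress vectors as they arrive. A retrieval index stores a short representation of each new item, and an autoregressive model caches a representation of each new token. These representations are meant to be written once, and later inputs may depend on them.

The standard guarantee for such compression is the lemma of Johnson and Lindenstrauss [1984]: a random linear map into $O(\varepsilon^{-2}\log n)$ dimensions preserves all distances among $n$ points up to a factor $1+\varepsilon$. The map can be drawn before the first point arrives, but the proof requires the points to be independent of it. Deterministic constructions remove this requirement at the price of reading the whole data set first.

Adaptivity easily breaks a fixed linear map, since an adversary can learn the map and submit a vector from its kernel. That attack has no force against a general algorithm. Such an algorithm can notice the dangerous input, give it a new image, and place later points accordingly. The adversary cannot submit a net of the sphere either, because every set of $n$ points has a good embedding in hindsight. To our knowledge, the published bounds for general online algorithms leave the whole range between the offline optimum and the trivial dimension $n-1$. This leads to the following question.

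> *How many dimensions does an online algorithm need to preserve the geometry of $n$ adaptively chosen points?*

We answer it up to a factor $1+o(1)$ for all $\varepsilon\le\exp(-C(\log\log n)^2)$.

**Contributions and outline of the argument.**

**Step 1:** An algorithm that saves dimensions must behave nonlinearly somewhere. We locate a small set of vectors that witnesses this, and measure the nonlinearity by a quantity called the *gap*.

**Theorem** (Informal version of Theorem 1). *Against an embedding into $\mathbb R^k$, an adversary can use $k+O(r\log n)$ points to exhibit a gap of order $\sqrt{r/(k+r)}$ on $O(r)$ vectors.*

**Step 2:** A gap on a few vectors contradicts the accuracy of the embedding, but a gap on many vectors need not. We give a random procedure that reduces the number of vectors while nearly preserving the gap in expectation. Each random sign is drawn only after the algorithm has committed to both possible outcomes.

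**Step 3:** Run naively, this procedure needs quadratically many points. A recursion over blocks brings the number down to nearly linear.

**Theorem** (Informal version of Theorem 2). *If $p\cdot\mathrm{polylog}(n)$ further points may still arrive, then every gap on $p$ vectors is at most $\sqrt\varepsilon\,\exp(O((\log\log n)^2))$.*

**Step 4:** Comparing the two theorems gives the main result.

**Theorem** (Informal version of Theorem 3). *An online embedding saves at most an $\varepsilon\exp(O((\log\log n)^2))$ fraction of the $n$ dimensions. For every $\gamma>0$, it needs $n^{1-\gamma}$ dimensions at some accuracy $\varepsilon=1/\mathrm{polylog}(n)$.*

## 2 Related Work and Earlier Techniques

**Offline embeddings.** The JL dimension is optimal in most regimes, even for nonlinear maps [Larsen and Nelson, 2017; Alon and Klartag, 2017]. Jain [2026] obtained the sharp bound throughout the parameter range. Deterministic algorithms attain the JL bound by fixing the randomness of a sampler a little at a time while controlling an expected objective [Engebretsen et al., 2002; Tsikouras et al., 2024]. That objective depends on all the points. Our proof uses the same averaging principle on the side of the adversary.

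**Online embeddings.** Indyk et al. [2010] studied randomized online embeddings of streams fixed in advance. Newman and Rabinovich [2020] raised the trade-off between dimension and distortion for deterministic online embeddings. Bhore et al. [2024] gave deterministic online embeddings of general metrics into Euclidean space, with nearly optimal distortion. The distortion lower bounds for Euclidean targets in these two papers use non-Euclidean inputs. Our inputs are Euclidean, so the dimension is the only obstacle.

**Adaptive inputs.** Hardt and Woodruff [2013] showed how to attack linear sketches, and Cohen and Stemmer [2026] determined the number of queries required up to logarithmic factors. Bogdanov et al. [2025] study a fixed random projection against computationally bounded adversaries. All three works concern a fixed linear representation. Terminal embeddings [Narayanan and Nelson, 2019] are nonlinear and preserve the distances from any new point to a known set, but not the distances between two new points.

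**Techniques.** Lemma 3 is a form of the classical fact that closing a feedback loop in a unitary system leaves a unitary system. The idea of shrinking a unitary recursively, by feeding a small corner back through diagonal phases, is due to the recent solution of the unitary synthesis problem [OpenAI, 2026]; see also He et al. [2026, Appendix B]. We prove the version we need. Controlling an almost additive map along a tree of random signs goes back to Enflo et al. [1975].

A synthesis circuit for a $p\times p$ unitary may act on $\exp(\mathrm{polylog}\,p)$ basis states, which is far too many points for a linear lower bound. Our contribution is an adaptive scheme that follows a single branch, checks blocks recursively, and spends only $p\cdot\mathrm{polylog}(n)$ points. Combined with the localization in Step 1, it gives the optimal leading constant.

## 3 Preliminaries and Notation

**Definition 1** (Online embedding). An *online embedding* into $\mathbb R^k$ receives at most $n$ distinct points $x_1,x_2,\ldots\in\mathbb R^n$. It outputs $y_t\in\mathbb R^k$ as a function of $x_1,\dots,x_t$.

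- It has *distortion* $1+\varepsilon$ if for every stream there is $\lambda>0$ such that $\lambda\|x_s-x_t\|\le\|y_s-y_t\|\le(1+\varepsilon)\lambda\|x_s-x_t\|$ for all $s,t$.
- It has *inner-product error* $\varepsilon$ if on every stream in the unit ball, $|\langle y_s,y_t\rangle-\langle x_s,x_t\rangle|\le\varepsilon$ for all $s,t$, including $s=t$.

The least feasible values of $k$ are $k_{\rm dist}(n,\varepsilon)$ and $k_{\rm ip}(n,\varepsilon)$. We write $k(n,\varepsilon)$ in statements that hold for both.

Gram–Schmidt gives $k_{\rm dist}\le n-1$ and $k_{\rm ip}\le n$.

Restricting to deterministic algorithms loses nothing. The interaction is a game of perfect information with finitely many rounds, so one player has a winning strategy. If $k<k(n,\varepsilon)$, that player is the adversary. Its strategy sees only the outputs and defeats every randomized algorithm with probability one.

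For the lower bound, fix an online embedding into $\mathbb R^k$ of either kind. Assume that $n$ is large and $1/n\le\varepsilon\le1/100$, and put
$$\eta=5\sqrt\varepsilon,\qquad \ell=\lceil\log_2n\rceil,\qquad q=\ell^4 .$$
It is convenient to access the embedding through complex vectors of arbitrary length.

**Lemma 1.** *There is a deterministic procedure that first submits $0$ and $e_1$ to the embedding, and then answers queries $x\in\mathbb C^n$ with vectors $F(x)\in\mathbb C^k$, as follows.*

1. *Each query submits at most two points. A real query submits at most one and has a real answer.*
2. *Once $x$ has been queried, the answers $F(tx)=tF(x)$ for $t\ge0$ are fixed permanently and require no further points.*
3. *While at most $n$ points have been submitted, all queried vectors satisfy*
$$|\langle F(x),F(x')\rangle-\langle x,x'\rangle|\le\eta^2\|x\|\|x'\|.\tag{1}$$

The proof is in Appendix A.1. Note that $F$ is not a fixed function, since an answer may depend on all earlier queries. Expanding a squared norm with (1) shows that for queried vectors $x_j$ and complex scalars $c_j$,
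$$\sum_jc_jx_j=0\quad\Longrightarrow\quad\Big\|\sum_jc_jF(x_j)\Big\|\le\eta\sum_j|c_j|\|x_j\|.\tag{2}$$

A *history* is a finite sequence of queries. It has *room* $R\ge0$ if it has submitted at most $n-2R$ points, so that $R$ more queries are allowed.

**Definition 2** (Scores and gaps). A vector $w=(x;u)\in\mathbb C^n\times\mathbb C^k$ is *scored* if $x$ is a nonnegative multiple of a queried vector. The component $u$ is arbitrary, and querying $w$ means querying $x$. The score of $w$ is
$$\varphi(w)=\operatorname{Re}\langle F(x),u\rangle .$$
For a matrix $W$ with scored columns, $\varphi(W)$ is the sum of their scores. Two matrices are *equivalent*, written $W\sim W'$, if $WW^*=W'W'^*$. Their *gap* is $|\varphi(W)-\varphi(W')|/\|W\|^2$, with $0/0=0$.

Let $G(p,R)$ be the supremum of the gap over all histories with room $R$ and all equivalent scored matrices with at most $p$ columns each.

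If $F$ were linear, $\varphi(W)$ would depend only on $WW^*$, and every gap would vanish. The following facts are used throughout:

- We have $|\varphi(W)|\le\|W\|^2$, and $\varphi(tW)=t^2\varphi(W)$ for $t\ge0$.
- The function $G$ is nondecreasing in $p$ and nonincreasing in $R$.
- After padding with zero columns to equal width, $W\sim W'$ holds exactly when $W'=WM$ for a unitary $M$.

We also need the following inequality [Tropp, 2015, Theorem 4.1.1]. For fixed complex $d_1\times d_2$ matrices $A_i$ and independent uniform signs $\sigma_i$,
$$\Pr\Big[\Big\|\sum_i\sigma_iA_i\Big\|_{\rm op}\ge t\Big]\le(d_1+d_2)e^{-t^2/(2v)},\quad v=\max\Big\{\Big\|\sum_iA_iA_i^*\Big\|_{\rm op},\Big\|\sum_iA_i^*A_i\Big\|_{\rm op}\Big\}.\tag{3}$$

**Notation.** Unmarked norms and inner products are Euclidean or Frobenius. We write $[A,B]$ for horizontal concatenation and $(A;B)$ for vertical concatenation. The map $F$ acts on matrices column by column. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

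## 4 The Main Results

We follow the four steps of the introduction. Where we give only a sketch, the complete proof is in the appendix. We begin with four elementary properties of scores.

**Lemma 2.** *For scored matrices, the following hold.*

**(a)** *$G(p,R)\le\min\{2,\eta\sqrt p\}$.*

**(b)** *If $V$ and $V'$ have the same shape and norms at most $\rho$, then $|\varphi(V)-\varphi(V')|\le3\rho\|V-V'\|+2\eta\rho^2$.*

**(c)** *Let $V\sim V'$ have at most $s$ and at most $ts$ columns respectively, where $t\ge2$ is an integer. In a history with room $R+2ts$, their gap is at most $\lceil\log_2t\rceil\,G(2s,R)$.*

**(d)** *Let $W=(X;U)$ and $W'=(X';U')$ have at most $p$ columns each, with $XU^*=X'U'^*$. In a history with room $R$,*
$$|\varphi(W)-\varphi(W')|\le G(2p,R)\big(\|X\|\|U\|+\|X'\|\|U'\|\big).$$

The proof is in Appendix A.2.

**Step 1:** Saving dimensions forces a gap.

**Theorem 1.** *If $r\ge1$ is an integer and $k+5\ell r+2R\le n$, then*
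$$G(2r,R)\ \ge\ \frac1{10}\sqrt{\frac r{k+r}}-8\eta .$$

**Proof Sketch:** Query $k+r$ basis vectors. The linear map determined by their images has at least $r$ orthonormal vectors in its kernel. The algorithm must give these vectors images of nearly unit length, so it departs from that linear map. Split the coordinates in half, query the two halves of each kernel vector, and keep the half with the larger relative departure. Each halving costs $2r$ points and loses a factor $\sqrt2$. Stop when at most $r$ coordinates remain. See Appendix A.3. $\square$

**Step 2:** The bound $\eta\sqrt p$ of Lemma 2(a) is useless for large $p$. We therefore want to replace an equivalent pair by a narrower one with about the same gap.

**Step 2A:** The following identity produces narrower pairs. Suppose that $W'=WM$ with $M$ unitary, and separate the last $m$ columns:
$$W=[W_1,W_2],\qquad W'=[W_1',W_2'],\qquad M=\begin{pmatrix}M_{11}&M_{12}\\M_{21}&D\end{pmatrix},\qquad D\in\mathbb C^{m\times m}.\tag{4}$$

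**Lemma 3** (Feedback). *If $\|D\|_{\rm op}<1$, then for every $m\times m$ unitary $Z$ the following two matrices are equivalent:*
$$\widetilde W(Z)=W_1+W_2(I-Z^*D^*)^{-1}Z^*M_{12}^*,\qquad \widetilde W'(Z)=W_1'+W_2'(I-ZD)^{-1}ZM_{21}.$$

*Proof.* Let $A=(I-ZD)^{-1}ZM_{21}$ and $\Phi=M_{11}+M_{12}A$. Since $M_{21}+DA=Z^*A$, we have $M(I;A)=(\Phi;Z^*A)$. Unitarity of $M$ gives $I+A^*A=\Phi^*\Phi+A^*A$, so $\Phi$ is unitary.

Put $B=Z^*A\Phi^*$. Then $M(I;A)=(I;B)\Phi$, and hence $M^*(I;B)=(I;A)\Phi^*$. The lower block of the last identity reads $M_{12}^*+D^*B=ZB$, so $B=(I-Z^*D^*)^{-1}Z^*M_{12}^*$. Therefore
$$\widetilde W'(Z)=WM(I;A)=W(I;B)\Phi=\widetilde W(Z)\Phi.\qquad\square$$

**Step 2B:** Mixing the columns in small groups makes both $D$ and the eliminated columns small.

**Lemma 4.** *Let $W'=WM$ have $mq\le2n$ columns, with $M$ unitary, and let $\mu=\|W\|^2$. There are unitaries $T$ and $T'$, each block diagonal with $q\times q$ blocks up to a permutation of its columns, with the following property. After replacing $(W,W',M)$ by $(WT,W'T',T^*MT')$, the decomposition (4) satisfies*
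$$\|W_2\|^2,\ \|W_2'\|^2\le\frac{4\mu}q,\qquad\|D\|_{\rm op}^2\le\frac{C\ell^2}q\le\frac14 .\tag{5}$$

The proof, in Appendix A.4, uses random signs and two applications of (3).

**Step 2C:** We cannot simply choose $Z$ and query the narrower pair, because the algorithm could then give the two matrices equal scores. Algorithm 1 instead reveals $Z$ one sign at a time. For $S\subseteq[m]$, let $\Pi_S$ be the coordinate projection onto $S$.

---

**Algorithm 1:** One round of elimination.

**Input:** scored matrices $W\sim W'$ with at most $p$ columns, and a block size $s$.

1. Set $m=\lceil p/q\rceil$ and pad both matrices to $mq$ columns. Apply Lemma 4 and query the resulting matrices.
2. Partition $[m]$ into $\lceil m/s\rceil$ sets of size at most $s$, and make them the leaves of a balanced binary tree. For each leaf $S$, query
$$P_S=W_2\Pi_S[M_{12}^*,D^*]\qquad\text{and}\qquad P'_S=W_2'\Pi_S[M_{21},D].$$
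3. Visit the internal nodes $S=S_1\cup S_2$, children first. Query all four matrices $P_{S_1}\pm P_{S_2}$ and $P'_{S_1}\pm P'_{S_2}$. **Only then** draw a uniform sign $\sigma_S$, and set
$$P_S=P_{S_1}+\sigma_SP_{S_2},\qquad P'_S=P'_{S_1}+\sigma_SP'_{S_2}.$$
4. At the root we have $P_{[m]}=W_2Z[M_{12}^*,D^*]$ and $P'_{[m]}=W_2'Z[M_{21},D]$ for one diagonal sign matrix $Z$. Let $L=\ell+2$. Query $\widetilde W(\omega Z)$ and $\widetilde W'(\omega Z)$ for every $L$-th root of unity $\omega$.
5. Return this pair for a uniformly random $\omega$.

---

**Lemma 5.** *There is an absolute constant $C_0$ such that, for all $R\ge0$ and all integers $2q^2\le p\le n$ and $1\le s\le p$,*
$$G\Big(p,\ R+C_0p\big(\ell+\tfrac ps\big)\Big)\le\Big(1+\frac{C\ell^3}{q^2}\Big)G\Big(\big(1-\tfrac1{2q}\big)p,\,R\Big)+\frac{C\ell}q\,G(2s,R)+C\eta\sqrt q .$$

**Proof Sketch:** Expand $\widetilde W'(\omega Z)$ in powers of $\omega$. Averaged over $\omega$, its score is nearly the sum of the scores of the coefficients. The constant coefficient is $W_1'$. The other coefficients together have nearly the score of $P'_{[m]}$. The parallelogram law transfers this score, in expectation, to the leaves of the tree. Each leaf is equivalent to at most $s$ columns of $W_2'$, which accounts for the term $G(2s,R)$. The same reasoning applies to $W$. See Appendix A.5. $\square$

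**Step 3:** Taking $s=1$ costs order $p^2$ queries per round. Given a budget of about $P$ queries per round, we take $s\approx p^2/P$ instead. Passing from $p$ to $s$ squares the ratio $P/p$, so the recursion through $G(2s,\cdot)$ has depth only $O(\log\log n)$.

**Theorem 2.** *Let $1\le p\le n$ and $\Lambda\ge2$, and set $J=\lceil\log_2(1+\log n/\log\Lambda)\rceil$. Then*
$$G(p,\ \ell^7\Lambda p)\le\eta\,\ell^{3J+5}.$$

*Proof.* Let $P=4\Lambda p$ and $p_j=P/(4\Lambda^{2^j})$. Then $p_0=p$, $p_{j+1}=4p_j^2/P$ and $p_J\le1$.

For an integer $b$ with $2q^2\le b\le p_j$, apply Lemma 5 at width $b$ with $s=\lceil b^2/P\rceil\le b$. This choice gives $2s\le\max\{2,p_{j+1}\}$, so by Lemma 2(a),
$$G(2s,R)\le G(p_{j+1},R)+\sqrt2\,\eta .$$
The room consumed is at most $Q=5C_0\ell\Lambda p$.

Start from $b=\lfloor p_j\rfloor$ and repeat this step until $b<2q^2$. At that point Lemma 2(a) bounds the gap by $\sqrt2\,q\eta$. At most $\tau=2q\ell$ steps are needed. Since $q=\ell^4$, the accumulated factor $(1+C\ell^3/q^2)^\tau$ is bounded by an absolute constant. Using the monotonicity of $G$, we obtain
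$$G(p_j,R+\tau Q)\le C\Big(q\eta+\frac{\tau\ell}q\,G(p_{j+1},R)+\tau\eta\sqrt q\Big)\le C\ell^2G(p_{j+1},R)+C\ell^7\eta .$$

We have $G(p_J,0)\le\eta$. For large $n$, induction on $i$ now gives $G(p_{J-i},i\tau Q)\le\eta\ell^{3i+5}$. Finally $J=O(\log\ell)$, so $J\tau Q=10C_0J\ell^6\Lambda p\le\ell^7\Lambda p$. $\square$

**Step 4:** We now compare the two bounds on $G$.

**Theorem 3.** *There is an absolute constant $C$ for which the following hold.*

**(a)** *For all sufficiently large $n$ and all $1/n\le\varepsilon\le1$,*
$$k(n,\varepsilon)\ \ge\ \Big(1-\varepsilon\,e^{C(\log\log n)^2}\Big)\,n .$$
*In particular, $k(n,\varepsilon)=(1-o(1))n$ for every $\varepsilon\le e^{-2C(\log\log n)^2}$.*

**(b)** *For every $\gamma\in(0,1)$, all $n\ge n_0(\gamma)$ and all $\varepsilon\le(\log n)^{-C\log(2/\gamma)}$, we have $k(n,\varepsilon)\ge n^{1-\gamma}$.*

*Proof.* Part (a) is trivial for $\varepsilon>1/100$. In part (b), monotonicity lets us take the largest permitted $\varepsilon$. We may therefore assume that $1/n\le\varepsilon\le1/100$.

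Suppose that $r\ge1$ and $\Lambda\ge2$ satisfy $k+5\ell^7\Lambda r\le n$. Apply Theorems 1 and 2 with $p=2r$ and $R=2\ell^7\Lambda r$. They give $\sqrt{r/(k+r)}\le20\eta\ell^{3J+5}$. For large $n$, it follows that
$$\frac r{k+r}\le\varepsilon\,\ell^{6J+11}.\tag{6}$$

For (a), assume $k\le n$, and take $\Lambda=2$ and $r=\lfloor(n-k)/(10\ell^7)\rfloor$. Either $r=0$, or (6) gives $r\le\varepsilon n\ell^{6J+11}$. In both cases,
$$n-k\le10\ell^7\big(1+\varepsilon n\ell^{6J+11}\big).$$
Since $\varepsilon n\ge1$ and $J=O(\log\log n)$, this is the claimed bound. The last assertion of (a) follows by monotonicity in $\varepsilon$.

For (b), suppose that $k<n^{1-\gamma}$, and take $r=k$ and $\Lambda=n^{\gamma/2}$. These are admissible for large $n$, and $J=\lceil\log_2(1+2/\gamma)\rceil$. Then (6) gives $\varepsilon\ge\frac12\ell^{-6J-11}$, which is false when $C$ is large enough. $\square$

For inner products, a saving polynomial in $\varepsilon$ is achievable.

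**Proposition 1.** *If $C\sqrt{(\log n)/n}\le\varepsilon\le1$, then $k_{\rm ip}(n,\varepsilon)\le n-\lfloor c\,\varepsilon^2n\rfloor$.*

The proof is in Appendix A.6. Together with Theorem 3(a), it shows that the largest possible saving is $n-k_{\rm ip}(n,\varepsilon)=\varepsilon^{\Theta(1)}n$ throughout the range $n^{-1/3}\le\varepsilon\le e^{-2C(\log\log n)^2}$.

## 5 Conclusion

The JL lemma has no online counterpart for adaptive data. By Theorem 3, any guarantee of the form $k\le f(n)\cdot\mathrm{poly}(1/\varepsilon)$ must have $f(n)\ge n\exp(-O((\log\log n)^2))$. For a stream fixed in advance, $f(n)=O(\log n)$ suffices.

Our bounds are asymptotic and concern accuracies that tend to zero. They say nothing about constant $\varepsilon$. We also do not know whether $(1-o(1))n$ dimensions are already necessary at $\varepsilon=1/\mathrm{polylog}(n)$. In our proof, the only obstacle is the depth of the recursion in Theorem 2.

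## References

- N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. *FOCS*, 2017.
- S. Bhore, A. Filtser and C. D. Tóth. Online duet between metric embeddings and minimum-weight perfect matchings. *SODA*, 2024.
- A. Bogdanov, A. Rosen, N. Vafa and V. Vaikuntanathan. Adaptive robustness of hypergrid Johnson–Lindenstrauss. arXiv:2504.09331, 2025.
- E. Cohen and U. Stemmer. No escape from the quadratic barrier: adaptive attacks on linear $\ell_2$ sketches. arXiv:2610.25008, 2026.
- S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms* 22, 2003.
- P. Enflo, J. Lindenstrauss and G. Pisier. On the "three space problem". *Mathematica Scandinavica* 36, 1975.
- L. Engebretsen, P. Indyk and R. O'Donnell. Derandomized dimensionality reduction with applications. *SODA*, 2002.
- M. Hardt and D. P. Woodruff. How robust are linear sketches to adaptive inputs? *STOC*, 2013.
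- E. He, F. Ou and M. Zhao. unitaryQIP = unitaryPSPACE. arXiv:2611.02819, 2026.
- P. Indyk, A. Magen, A. Sidiropoulos and A. Zouzias. Online embeddings. *APPROX–RANDOM*, 2010.
- V. Jain. The sharp dimension bound in the Johnson–Lindenstrauss lemma. arXiv:2608.13782, 2026.
- W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics* 26, 1984.
- K. G. Larsen and J. Nelson. Optimality of the Johnson–Lindenstrauss lemma. *FOCS*, 2017.
- S. Narayanan and J. Nelson. Optimal terminal dimensionality reduction in Euclidean space. *STOC*, 2019.
- I. Newman and Y. Rabinovich. Online embedding of metrics. *SWAT*, 2020. Expanded version: arXiv:2303.15945.
- OpenAI. Polynomial-time unitary synthesis from a Boolean oracle. Preprint, github.com/openai/math, 2026.
- J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning* 8, 2015.
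- N. Tsikouras, C. Caramanis and C. Tzamos. Optimization can learn Johnson Lindenstrauss embeddings. *NeurIPS*, 2024.

## Appendix A: Proofs of Sections 3 and 4

### A.1 Proof of Lemma 1

In the distortion case, translate and rescale all outputs so that $0$ maps to $0$ and $e_1$ maps to a unit vector. Every distance ratio then lies in $[(1+\varepsilon)^{-1},1+\varepsilon]$, so squared distances have relative error at most $3\varepsilon$. By polarization, inner products of submitted unit vectors have error at most $9\varepsilon$. In the inner-product case, this holds without any normalization.

Assign a label $y(v)$ to a real unit vector $v$ as follows. If some submitted unit vector is within distance $\varepsilon$ of $v$, use the output for the earliest such vector. Otherwise submit $v$ and use its output. Labels never change, and they preserve inner products up to $11\varepsilon$.

For real $a\ne0$, put $f(a)=\|a\|\,y(a/\|a\|)$, and put $f(0)=0$. Define $F(a+ib)=f(a)+if(b)$. Properties 1 and 2 are immediate. For $x=a+ib$ and $x'=a'+ib'$, the left side of (1) is at most
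$$11\varepsilon(\|a\|+\|b\|)(\|a'\|+\|b'\|)\le22\varepsilon\|x\|\|x'\|\le\eta^2\|x\|\|x'\|.\qquad\square$$

In particular, our hard streams consist only of the origin and $\varepsilon$-separated unit vectors.

### A.2 Proof of Lemma 2

**(a)** The bound $2$ follows from $|\varphi(W)|\le\|W\|^2$. For the other bound, write $W=(X;U)$ and $W'=(X';U')=WM$, with $M$ unitary of size at most $p$. Since $U=U'M^*$,
$$\varphi(W')-\varphi(W)=\operatorname{Re}\langle F(X')-F(X)M,\ U'\rangle .$$
By (2), column $i$ of $F(X')-F(X)M$ has norm at most
$$\eta\Big(\|x_i'\|+\sum_j|M_{ji}|\|x_j\|\Big)\le2\eta\|X\|.$$
The difference of scores is therefore at most $2\eta\sqrt p\,\|X\|\|U\|\le\eta\sqrt p\,\|W\|^2$ in absolute value.

**(b)** Write $V=(X;U)$ and $V'=(X';U')$. By (1), corresponding columns satisfy
$$\|F(x)-F(x')\|\le\|x-x'\|+\eta(\|x\|+\|x'\|).$$
Hence $\|F(X)-F(X')\|\le\|V-V'\|+2\eta\rho$. We also have $\|F(X')\|\le2\rho$. The claim follows by applying Cauchy–Schwarz to
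$$\varphi(V)-\varphi(V')=\operatorname{Re}\langle F(X)-F(X'),U\rangle+\operatorname{Re}\langle F(X'),U-U'\rangle .$$

**(c)** Let $h=\lceil\log_2t\rceil$. Pad $V'$ and cut it into $2^h$ blocks of $s$ columns, placed at the leaves of a complete binary tree.

For each internal node, the sum of $BB^*$ over the blocks $B$ below it is dominated by $VV^*$, so it has rank at most $s$. Assign to the node a matrix $H$ with $s$ columns such that $HH^*$ equals this sum. At the root, choose $V$.

Querying all these matrices takes at most $2ts$ queries and changes no earlier score. The extended history has room $R$. Each internal node's matrix is equivalent to the concatenation of its two children's matrices, so their gap is at most $G(2s,R)$. The squared norms on each level sum to $\|V\|^2$. Summing over the $h$ levels proves the claim.

**(d)** Consider the matrices
$$\begin{pmatrix}X&X'\\U&-U'\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}X&X'\\-U&U'\end{pmatrix}.$$
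They are equivalent because $XU^*=X'U'^*$, and their scores are $\pm(\varphi(W)-\varphi(W'))$. Thus
$$2|\varphi(W)-\varphi(W')|\le G(2p,R)\big(\|X\|^2+\|U\|^2+\|X'\|^2+\|U'\|^2\big).$$
For $t>0$, replacing $(X;U)$ by $(tX;U/t)$ preserves both its score and $XU^*$. Take the infimum over $t$, and do the same for $(X';U')$. $\square$

### A.3 Proof of Theorem 1

Let $d=k+r$, and work in $\mathbb R^d\subseteq\mathbb R^n$. Query $e_1,\dots,e_d$ and let $Y=[F(e_1),\dots,F(e_d)]\in\mathbb R^{k\times d}$. Choose $X\in\mathbb R^{d\times r}$ with orthonormal columns and $YX=0$. Query $X$ and put $U=F(X)$. By (1), $r/2\le\|U\|^2\le2r$.

For $S\subseteq[d]$, let $X_S$ be $X$ with the rows outside $S$ set to zero. Once $X_S$ has been queried, define
$$c_S=\operatorname{Re}\langle F(X_S)-YX_S,\ U\rangle,\qquad a_S=\|X_S\|^2+\|UX_S^*\|^2,\qquad\rho_S=\frac{|c_S|}{\sqrt{r\,a_S}} .$$
If $a_S=0$, then $c_S=0$, and we set $\rho_S=0$. The weight $a_S$ is additive over disjoint sets. Initially $c_{[d]}=\|U\|^2\ge r/2$ and $a_{[d]}\le3r$, so $\rho_{[d]}\ge1/4$.

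**Halving.** Split the current set $S$ into two nearly equal parts $S_1$ and $S_2$, and query $X_{S_1}$ and $X_{S_2}$. Applying (2) to each column of $X_S=X_{S_1}+X_{S_2}$ gives
$$|c_S-c_{S_1}-c_{S_2}|\le3\eta\|X_S\|\|U\|\le5\eta\sqrt{r\,a_S}.$$
Since $\sqrt{a_{S_1}}+\sqrt{a_{S_2}}\le\sqrt{2a_S}$, we obtain
$$\rho_S\le\sqrt2\max\{\rho_{S_1},\rho_{S_2}\}+5\eta .$$
Continue with a part that attains the maximum. After $h=\lceil\log_2(d/r)\rceil\le\ell$ halvings, we reach a set with $|S|\le r$ and
$$\rho_S\ge\frac{2^{-h/2}}4-5\eta\sum_{i\ge1}2^{-i/2}\ge\frac1{4\sqrt2}\sqrt{\frac rd}-13\eta.\tag{7}$$
At most $2+d+r+2rh\le k+5\ell r$ points have been submitted, so the history has room $R$.

**The final pair.** Let $E_S$ be the matrix with columns $e_i$ for $i\in S$. The matrices $(X_S;U)$ and $(E_S;UX_S^*E_S)$ are scored and have at most $r$ columns each. They satisfy the hypothesis of Lemma 2(d), because $E_SE_S^*X_S=X_S$. Their scores differ by exactly $c_S$. Hence
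$$|c_S|\le G(2r,R)\big(\sqrt{2r}\,\|X_S\|+\sqrt r\,\|UX_S^*\|\big)\le G(2r,R)\sqrt{3r\,a_S}.$$
So $G(2r,R)\ge\rho_S/\sqrt3$, and (7) completes the proof. $\square$

### A.4 Proof of Lemma 4

Divide the $mq$ indices into $m$ groups of size $q$, and let $g(i)$ be the group of $i$. Let $\Omega$ be the direct sum of $m$ unitary $q\times q$ Fourier matrices, with the constant column of each block moved to the last $m$ positions. These last columns form an isometry $E$ whose $i$-th row is $e_{g(i)}^\top/\sqrt q$.

Take $T=\Sigma\Omega$ and $T'=\Sigma'\Omega$, where $\Sigma$ and $\Sigma'$ are diagonal with independent uniform signs. In terms of the original matrices, the new blocks are
$$W_2=W\Sigma E,\qquad W_2'=W'\Sigma'E,\qquad D=E^*\Sigma M\Sigma'E .$$
We have $\mathbb E\|W_2\|^2=\mathbb E\|W_2'\|^2=\mu/q$. By Markov's inequality, each of the first two bounds in (5) fails with probability at most $1/4$.

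Row $i$ of the isometry $H=M\Sigma'E$ is $h_i=q^{-1/2}\sum_j\sigma_j'M_{ij}e_{g(j)}^\top$. For this series, the parameter $v$ in (3) equals $1/q$. By a union bound, $\max_i\|h_i\|^2\le C\ell/q$ with probability at least $0.9$.

Fix such a $\Sigma'$. Then $D=\sum_i\sigma_iA_i$ with $A_i=q^{-1/2}e_{g(i)}h_i$, and
$$\Big\|\sum_iA_iA_i^*\Big\|_{\rm op}\le\max_i\|h_i\|^2\le\frac{C\ell}q,\qquad\sum_iA_i^*A_i=\frac{H^*H}q=\frac Iq .$$
By (3), $\|D\|_{\rm op}^2\le C\ell^2/q$ with probability at least $0.9$. The failure probabilities sum to at most $0.7$, so suitable signs exist. $\square$

### A.5 Proof of Lemma 5

Fix a history with room $R+C_0p(\ell+p/s)$, and scored matrices $W\sim W'$ with at most $p$ columns. Let $\mu=\|W\|^2$, and write
$$G_1=G\big((1-\tfrac1{2q})p,R\big),\qquad G_2=G(2s,R).$$
Since $p\ge2q^2$, we have $mq\le2p$ and $2m\le m(q-1)\le(1-\frac1{2q})p$.

Run Algorithm 1. For the analysis, also query the auxiliary matrices introduced below, after line 4 and before $\omega$ is drawn. In total we query $O(\ell+p/s)$ matrices with at most $2p$ columns each.

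Each use of Lemma 2(c) below needs $O(\ell p)$ additional room. These requirements do not accumulate, because the lemma's conclusion concerns scores that are already fixed. For $C_0$ large enough, every history we consider therefore has room $R$.

All expectations are finite averages over the signs $\sigma_S$ and the root of unity $\omega$.

**Mixing.** Line 1 replaces each group of $q$ columns by an equivalent group. By Lemma 2(a), it changes each of $\varphi(W)$ and $\varphi(W')$ by at most $\eta\sqrt q\,\mu$. From now on $W$, $W'$ and $M$ denote the mixed matrices, which satisfy (5). We first analyze the primed side.

**The tree.** The matrix $[M_{21},D]$ has orthonormal rows. Hence, at every node and for every choice of signs, $P'_S$ is equivalent to the matrix $W'_{2,S}$ of the columns of $W_2'$ indexed by $S$. At a leaf, Lemma 2(c) gives
$$|\varphi(P'_S)-\varphi(W'_{2,S})|\le(\ell+1)\,G_2\,\|W'_{2,S}\|^2 .$$

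At an internal node, both candidates for $P'_S$ are scored before $\sigma_S$ is drawn. Conditional on everything up to that moment, the mean of $\varphi(P_S')$ is therefore
$$\tfrac12\varphi(P'_{S_1}+P'_{S_2})+\tfrac12\varphi(P'_{S_1}-P'_{S_2}).$$
Any two vectors satisfy $[a+b,a-b]/\sqrt2\sim[a,b]$. Applying Lemma 2(a) column by column shows that this mean differs from $\varphi(P'_{S_1})+\varphi(P'_{S_2})$ by at most $\sqrt2\,\eta\|W'_{2,S}\|^2$.

The tree has depth at most $\ell$. Summing over all nodes and using (5),
$$\big|\mathbb E\,\varphi(P'_{[m]})-\varphi(W_2')\big|\le\frac{C\ell}q\,(G_2+\eta)\,\mu.\tag{8}$$

**The phase.** Fix the signs, and put $N=ZD$ and $V_j=W_2'N^jZM_{21}$ for $j\ge0$. Then $\|N\|_{\rm op}\le1/2$, and
$$P'_{[m]}=[V_0,\ W_2'N],\qquad\widetilde W'(\omega Z)=W_1'+\sum_{j\ge0}\omega^{j+1}V_j .$$
Since $M_{21}M_{21}^*=I-DD^*$, we have the telescoping identity
$$V_jV_j^*=(W_2'N^j)(W_2'N^j)^*-(W_2'N^{j+1})(W_2'N^{j+1})^*.\tag{9}$$

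Define the truncation $\widehat W(\omega)=W_1'+\sum_{j=0}^{L-2}\omega^{j+1}V_j$. The auxiliary matrices to be queried are $V_0,\dots,V_{L-2}$, the matrix $W_2'N^{L-1}$, and all $\widehat W(\omega)$, together with their unprimed analogues.

Both $\widehat W(\omega)$ and $\widetilde W'(\omega Z)$ have norm at most $3\sqrt\mu$. Their difference has norm at most $2^{2-L}\sqrt\mu\le\eta\sqrt\mu$. By Lemma 2(b), their scores differ by at most $C\eta\mu$.

Fix a column index $i$. By orthogonality of characters, the $i$-th columns of the $L$ matrices $\widehat W(\omega)/\sqrt L$ form a matrix equivalent to the one formed by the $i$-th columns of $W_1',V_0,\dots,V_{L-2}$. Taking traces and using (9),
$$\mathbb E_\omega\|\widehat W(\omega)\|^2=\|W_1'\|^2+\sum_{j=0}^{L-2}\|V_j\|^2\le\mu,\qquad\text{so}\qquad\mathbb E_\omega\|\widetilde W'(\omega Z)\|^2\le(1+\eta)^2\mu.\tag{10}$$
Applying Lemma 2(a) to the same equivalences, and summing over $i$, gives
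$$\Big|\mathbb E_\omega\,\varphi(\widetilde W'(\omega Z))-\varphi(W_1')-\sum_{j=0}^{L-2}\varphi(V_j)\Big|\le C\eta\sqrt L\,\mu.\tag{11}$$

**The higher-order terms.** By (9),
$$[V_1,\dots,V_{L-2},\ W_2'N^{L-1}]\ \sim\ W_2'N .$$
The right side has $m$ columns and the left side has at most $Lqm$. Moreover, $\lceil\log_2(Lq)\rceil\le\ell$ and $G(2m,R)\le G_1$. By (5), $\|W_2'N\|^2\le C\ell^2\mu/q^2$. Finally, $|\varphi(W_2'N^{L-1})|\le4^{1-L}\mu\le\eta\mu$. Lemma 2(c) therefore yields
$$\Big|\sum_{j=1}^{L-2}\varphi(V_j)-\varphi(W_2'N)\Big|\le\Big(\frac{C\ell^3}{q^2}\,G_1+\eta\Big)\mu.\tag{12}$$

**Combining the estimates.** We have $\varphi(P'_{[m]})=\varphi(V_0)+\varphi(W_2'N)$. Inequalities (8), (11) and (12) thus give
$$\big|\mathbb E\,\varphi(\widetilde W'(\omega Z))-\varphi(W')\big|\le C\Big(\frac{\ell^3}{q^2}\,G_1+\frac\ell q\,G_2+\eta\sqrt q\Big)\mu.\tag{13}$$

Replacing $(W',M,\omega)$ by $(W,M^*,\bar\omega)$ proves the same bound for $|\mathbb E\,\varphi(\widetilde W(\omega Z))-\varphi(W)|$. Here we use that line 3 scores the candidates on both sides before drawing their common sign.

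For every outcome, Lemma 3 shows that $\widetilde W(\omega Z)\sim\widetilde W'(\omega Z)$, and both matrices have $m(q-1)$ columns. By the definition of $G_1$, together with (10) and $G_1\le2$,
$$\mathbb E\,\big|\varphi(\widetilde W(\omega Z))-\varphi(\widetilde W'(\omega Z))\big|\le G_1(1+\eta)^2\mu\le(G_1+6\eta)\mu .$$
Add the two estimates of the form (13) and the mixing errors, and divide by $\mu$. This bounds the gap of the original pair as claimed. $\square$

### A.6 Proof of Proposition 1

Let $r=\lfloor c\varepsilon^2n\rfloor\le n/2$ and $k=n-r$. Embed the first $k$ points exactly by Gram–Schmidt. Extend this embedding to a linear isometry $T:E\to\mathbb R^k$, where $E$ is a $k$-dimensional subspace containing those points.

Let $S\subseteq\mathbb R^k$ be a uniformly random subspace of dimension $r$. Except with probability $n^{-2}$, a fixed unit vector has squared projection at most $C'(r+\log n)/k$ on $S$, for an absolute constant $C'$ [Dasgupta and Gupta, 2003, Lemma 2.2]. For suitable $c$ and $C$, we can therefore fix an $S$ on which each of $y_1,\dots,y_k$ has projection of norm at most $\varepsilon/2$.

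Write every input as $x_t=x_t^0+x_t^1$, where $x_t^0$ is its orthogonal projection onto $T^{-1}(S^\perp)$. For $t>k$, output $y_t=Tx_t^0+z_t$, where the vectors $z_t\in S$ have the same Gram matrix as the vectors $x_t^1$. At most $r$ such points arrive, so Gram–Schmidt produces the $z_t$ online.

Inner products are exact among the first $k$ points and among the later points. For $s\le k<t$, the error is at most
$$|\langle x_s^1,x_t^1\rangle|+|\langle y_s,z_t\rangle|\le\varepsilon.\qquad\square$$
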